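\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\B}{\mathcal B_K}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{When does one-bit quantization on the circle\\ need a second pass?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sigma-Delta modulator that runs once around a circle leaves an error spike where it started. Graf, Krahmer and Krause-Solberg trade this seam for a constant offset by running the modulator twice. We determine when one pass is enough. We consider $N$ equispaced samples of a $K$-bandlimited signal of amplitude at most $\mu<1$, with $K\le N^{1-\eta}$ and reconstruction by the Dirichlet kernel. We minimize the worst-case uniform error modulo constants over all causal one-bit quantizers. For samples of accuracy $N^{-s}$, $s>1$, there is a sharp threshold at $K=\kappa_s\log N$, where $\sinh\frac1{2\kappa_s}\sinh\frac{s-1}{2\kappa_s}=1$. Below it we compute the optimal error exponent, which exceeds one. Above it the optimal error has order $K/(N\log N)$. For exact samples the threshold is $K=\sqrt{N\log N/(2\pi)}$. Below it every polynomial order is attainable, and above it the optimal error is $(1+o(1))/N$. Here ``below'' and ``above'' mean by any fixed factor.
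\end{abstract}

\section{Introduction}

\subsection{Quantization on a closed curve}

A one-bit quantizer replaces $N$ samples of a signal by $N$ signs, from which a low-pass filter recovers the signal approximately. Sigma-Delta ($\Sigma\Delta$) modulation does this causally: each bit is emitted as soon as its sample has been read.

On a circle there is an arithmetic obstacle. The bits sum to an integer of known parity, while the samples may sum to any real number, so the mean error is in general of size $1/N$. A classical modulator deposits all of it at the point where the run closes up. We call this artefact the \emph{seam}. Graf, Krahmer and Krause-Solberg \cite{GKK}, motivated by halftoning on closed surfaces, spread the error evenly instead. They run the modulator once to measure the defect, add a constant to all samples, and run it again. For fixed bandwidth, their second order scheme has error $O(N^{-2})$ up to that constant. In exchange, no bit is available until the last sample has been read.

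\subsection{Boundary effects in the mathematical literature}

On the real line, causal one-bit schemes reach every polynomial order \cite{DD} and even exponential accuracy \cite{G,DGK}. No choice of bits does better than exponential \cite{KW}.

For a finite record, summation by parts leaves boundary terms. Benedetto, Powell and Y{\i}lmaz \cite{BPY} showed that they limit a second order scheme to order $1/N$ for certain harmonic frames. Lammers, Powell and Y{\i}lmaz \cite{LPY} found similar limits for higher orders. The remedies are to change the dual frame \cite{LPY}, to change the frame \cite{BPA}, to pass boundary states to the decoder \cite{W}, or to make a second pass \cite{GKK}. Krahmer and Lupoli \cite{KL} recently applied the second pass to rank-one lattices on the two-dimensional torus.

These lower bounds concern either $\Sigma\Delta$ recursions or all bit sequences, however computed. We know of no earlier bound that measures the cost of causality itself on the circle.

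Our tools are classical. We use Dolph's Chebyshev window \cite{Do}, the Chebyshev--Remez inequality for an arc (see \cite{BE}), and Prouhet's products. Optimal extrapolation from perturbed samples was studied by Demanet and Townsend \cite{DT}. Our corrections are exponentially expensive for the same reason as superoscillations \cite{FK}.

\subsection{Motivation and contribution}

We ask how far the scheme of \cite{GKK} can be improved by shortening or dropping its first pass. A bandlimited signal can be extrapolated, so a quantizer might predict the defect in time to spread it. Waiting improves the prediction. But waiting also lengthens the arc whose bits are already fixed, and the later bits have only an exponentially small influence there. We determine the balance of these two effects.

Throughout, signals have bandwidth $K\le N^{1-\eta}$ and amplitude at most $\mu<1$, and the reconstruction is that of \cite{GKK}. The error is the worst-case uniform error modulo constants. Quantizers have unlimited memory and computing power. We prove three results.

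1) For exact samples, one pass reaches every polynomial order if $K$ is below $\sqrt{N\log N/(2\pi)}$ by a fixed factor. If $K$ is above it by a fixed factor, the optimal error is $(1+o(1))/N$ (Theorem~\ref{thm:exact}).

2) Let the samples have accuracy $N^{-s}$, $s>1$, and put $W=N\log N/(\pi K)$. With a look-ahead of $L\le N-(s+3)W$ samples, the optimal error has order $1/(L+W)$ (Theorem~\ref{thm:look}). So for $K/\log N\to\infty$, an error $o(1/N)$ requires a look-ahead of almost the whole circle.

3) For such samples and no look-ahead, there is a sharp threshold at $K=\kappa_s\log N$. We find the exact error exponent below it and the exact order $K/(N\log N)$ above it (Theorem~\ref{thm:main}). Above the threshold, no causal quantizer beats the unmodified first order modulator by more than a factor $O(\log^2N)$.

\subsection{Organization of the paper}

Section II fixes the model. Section III proves one inequality from which the lower bounds follow. Section IV constructs matching quantizers and proves the theorems. Section V evaluates the lower bound for the parameters used in \cite{GKK}, and Section VI lists what remains open.

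\section{Preliminaries}

We fix $\mu,\eta\in(0,1)$ and $s>1$. The integers $K$ and $L$ depend on $N$, we always assume $1\le K\le N^{1-\eta}$, and asymptotic statements refer to $N\to\infty$. Constants and $o(1)$ terms may depend on fixed parameters, but never on the signal or the data. Logarithms are natural.

\subsection{$\Sigma\Delta$ modulation and moments}

Vectors $x\in\R^N$ are indexed by $0,\dots,N-1$ and extended by zero. We write $x(z)=\sum_nx_nz^n$, so the backward difference $\Delta$ is multiplication by $1-z$. We need one published result on quantization.

\begin{proposition}[\cite{DD,G}]\label{prop:sd}
For every $m\ge1$ and $\nu\in(0,1)$ there are a constant $U$ and a rule with the following property. It maps any sequence $x_0,x_1,\ldots\in[-\nu,\nu]$ to bits $q_n\in\{\pm1\}$, where $q_n$ depends only on $x_0,\dots,x_n$, such that $x_n-q_n=(\Delta^mu)_n$ for a sequence $u$ with $|u_n|\le U$ and $u_n=0$ for $n<0$.
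\end{proposition}

Fix an order $m$. The \emph{moments} of a finitely supported sequence $x$ are
\[
\M_j(x)=\sum_n\binom nj x_n,\qquad \M(x)=(\M_0(x),\dots,\M_{m-1}(x)).
\]
They are the first $m$ Taylor coefficients of $x(z)$ at $z=1$. We call $x\in\R^N$ \emph{admissible} if $\M(x-\mathbf 1)\in2\Z^m$, where $\mathbf 1=(1,\dots,1)$. Then $\M(x-q)\in2\Z^m$ for every $q\in\{\pm1\}^N$.

Let $\tau\in\R^N$ have sum $1$ and vanish at the last $m$ indices. For $j<m$, the vector $\Delta^j\tau\in\R^N$ has $\M_i=0$ for $i<j$ and $\M_j=(-1)^j$. Given $x\in\R^N$, we can therefore choose $\beta_0,\beta_1,\dots$ in turn so that
\begin{equation}\label{eq:round}
x+\sum_{j<m}\beta_j\Delta^j\tau\ \text{ is admissible},\qquad|\beta_j|\le1 .
\end{equation}

\subsection{Causal conversion on the circle}

Let $\B$ be the space of real trigonometric polynomials of degree at most $K$, and let $\langle p\rangle$ be the mean of $p$ over the circle. Let $N\ge2K+1$ and $t_n=2\pi n/N$. As in \cite{GKK}, reconstruction is by
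\[
Px(t)=\frac1N\sum_{n=0}^{N-1}x_n\varphi^K(t-t_n),\qquad\varphi^K(t)=\sum_{|k|\le K}e^{ikt}.
\]
The map $P$ recovers every $p\in\B$ from its samples. Moreover,
\begin{equation}\label{eq:P}
\langle p\,Px\rangle=\frac1N\sum_nx_np(t_n),\qquad
\|Px\|_\infty\le\frac{2K+1}N\|x\|_1,\qquad
\|Px\|_\infty\le C\log N\,\|x\|_\infty .
\end{equation}
The two inequalities follow from $|\varphi^K(t)|\le\min(2K+1,\pi/|t|)$ for $|t|\le\pi$.

A \emph{quantizer with look-ahead $L$} is any map $Q:\R^N\to\{\pm1\}^N$ such that $Q(y)_n$ depends only on the $y_i$ with $i\le n+L$. For $L=0$ we call it \emph{causal} or \emph{one-pass}. Constant offsets are free, so we measure an error $e$ by
\[
\osc e=\max e-\min e=2\min_{\delta\in\R}\|e+\delta\|_\infty .
\]
The optimal error for samples of accuracy $\eps\ge0$ is
\[
E_L(\eps)=\inf_Q\ \sup\Big\{\osc\big(f-PQ(y)\big):\ f\in\B,\ \|f\|_\infty\le\mu,\ \max_n|y_n-f(t_n)|\le\eps\Big\},
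\]
where $Q$ ranges over all quantizers with look-ahead $L$.

The estimates of \cite{GKK} for the classical first order scheme and the two-pass second order scheme use only a bound on the samples. With \eqref{eq:P} they give
\begin{equation}\label{eq:known}
E_0(\eps)=O\big((K/N+\eps)\log N\big),\qquad E_{N-1}(\eps)=O\big((K^2/N^2+\eps)\log N\big).
\end{equation}
We use these only for comparison.

\section{Error analysis for arbitrary causal quantizers}

An \emph{arc} is a set of cyclically consecutive indices. Concentration on an arc of $\theta N$ indices is governed by
\[
G(\theta)=2\arcosh\frac1{\cos(\pi\theta/2)},\qquad0\le\theta<1 .
\]
Since $G'(\theta)=\pi/\cos(\pi\theta/2)$, we have $G(\theta)\ge\pi\theta$ for all $\theta$, $G(\theta)\le2\pi\theta$ for $\theta\le1/2$, and $G(\theta)\sim\pi\theta$ as $\theta\to0$. Since $\sinh(G(\theta)/2)=\tan(\pi\theta/2)$, we also have
\begin{equation}\label{eq:dual}
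\sinh\frac{G(\theta)}2\,\sinh\frac{G(1-\theta)}2=1\qquad(0<\theta<1).
\end{equation}
The first lemma produces concentration at the rate $e^{KG(\theta)}$. The second shows that this rate cannot be beaten.

\begin{lemma}\label{lem:bump}
Let $I$ be an arc of $\theta N$ indices, $0<\theta<1$, and let $0\le J\le K$ be an integer. There is $\psi\in\B$ with $\psi\ge0$, $\langle\psi\rangle=1$ and
\[
\max_{n\notin I}\psi(t_n)\le4(K+1)e^{-(K-J)G(\theta)},\qquad
\frac1N\sum_{n\notin I}\psi(t_n)\le\frac{4(K+1)}{J+1}e^{-(K-J)G(\theta)} .
\]
\end{lemma}

\begin{proof}
Let $t_I$ be the midpoint of the arc and $T_k$ the Chebyshev polynomial of degree $k$. Let $F_J\ge0$ be the Fej\'er kernel of degree $J$, with mean $1$ and maximum $F_J(0)=J+1$. Then
\[
\psi_0(t)=T_{K-J}\Big(\frac{\cos((t-t_I)/2)}{\cos(\pi\theta/2)}\Big)^2F_J(t-t_I)
\]
is a nonnegative element of $\B$. For $n\notin I$, the point $t_n$ has distance at least $\pi\theta$ from $t_I$, so $\psi_0(t_n)\le F_J(t_n-t_I)$. These values are at most $J+1$, and their sum is at most $N$.

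By Fej\'er's inequality, a nonnegative element of $\B$ is at most $K+1$ times its mean. Hence
\[
(K+1)\langle\psi_0\rangle\ge\psi_0(t_I)=(J+1)\cosh^2\frac{(K-J)G(\theta)}2\ge\frac{J+1}4e^{(K-J)G(\theta)} .
\]
Take $\psi=\psi_0/\langle\psi_0\rangle$.
\end{proof}

\begin{lemma}\label{lem:remez}
Let $I$ be an arc of $\theta N$ indices, where $\theta$ stays bounded away from $1$ and $K\theta=O(\log N)$. Then all $p\in\B$ satisfy
\[
\|p\|_\infty\le N^{o(1)}e^{KG(\theta)}\max_{n\notin I}|p(t_n)|,\qquad
\sum_{n\in I}|p(t_n)|\le N^{o(1)}e^{KG(\theta)}\sum_{n\notin I}|p(t_n)| .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the union of the cells $[t_n-\pi/N,t_n+\pi/N]$, $n\notin I$. Rotate so that $\Gamma=\{|t|\le\pi(1-\theta)\}$. The function $p(t)^2+p(-t)^2$ is a polynomial of degree at most $4K$ in $\sin(t/2)$, and on $\Gamma$ this variable ranges over $[-\cos(\pi\theta/2),\cos(\pi\theta/2)]$. Chebyshev's growth inequality and $T_{4K}(1/\cos(\pi\theta/2))\le e^{2KG(\theta)}$ give
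\begin{equation}\label{eq:cheb}
\|p\|_\infty\le\sqrt2\,e^{KG(\theta)}\max_\Gamma|p| .
\end{equation}

To pass to the grid, fix $\sigma\in(0,\eta)$ and let $d=\lceil N^{1-\sigma}/K\rceil\le2N^{1-\sigma}/K$. Since $KG(\theta)=O(\log N)$, we can fix an integer $k$ with $N^{-\sigma k}e^{KG(\theta)}\to0$. As $kd=o(N)$, each $t\in\Gamma$ lies in the cells of a block $B$ of $kd$ consecutive indices outside $I$.

Split $B$ into $d$ progressions with step $d$ and $k$ terms. On each of them, interpolate $p$ by an algebraic polynomial of degree less than $k$. The Lagrange weights at $t$ are bounded in terms of $k$. By Bernstein's inequality $\|p^{(k)}\|_\infty\le K^k\|p\|_\infty$, the remainder is $O((Kd/N)^k\|p\|_\infty)$. Averaging over the progressions yields
\[
|p(t)|\le\frac Cd\sum_{n\in B}|p(t_n)|+CN^{-\sigma k}\|p\|_\infty .
\]
Insert this in \eqref{eq:cheb} and absorb the last term. We get
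\[
\|p\|_\infty\le C'e^{KG(\theta)}\max_B\frac1d\sum_{n\in B}|p(t_n)| .
\]
Both claims follow, because $|B|/d=k$, $|I|/d=O(N^\sigma\log N)$, and $\sigma$ is arbitrarily small.
\end{proof}

The lower bound uses two concentrated polynomials. The first, $\phi$, hides an unknown mass in the samples not yet read. The second, $\psi$, reads off the offset to which the quantizer has already committed.

\begin{proposition}[Lower bound for the seam]\label{prop:lower}
Let $n_1,n_2\ge1$ and $L\ge0$ be integers with $n_1+n_2+L\le N$. Let $0<\gamma\le1/N$ and $(2K+1)\gamma\le\mu$. Suppose that $\psi,\phi\in\B$ have mean $1$, that $\psi\ge0$, that $\phi(t_n)\ge0$ for all $n$, and that
\[
\frac1N\sum_{n=n_1}^{N-1}\psi(t_n)\le\ell,\qquad\gamma\phi(t_n)\le\eps\quad(0\le n<N-n_2).
\]
Then
\begin{equation}\label{eq:lower}
E_L(\eps)\ge\frac{N(\gamma-\eps-2\ell)}{n_1+n_2+L}.
\end{equation}
\end{proposition}

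\begin{proof}
Fix a quantizer $Q$ with look-ahead $L$. For $|\alpha|\le\gamma$ let $f=\alpha\phi$. By \eqref{eq:P}, $\|f\|_\infty\le(2K+1)\gamma\le\mu$. Put $y_n=0$ for $n<N-n_2$ and $y_n=f(t_n)$ otherwise. These data have accuracy $\eps$. Let $q=Q(y)$ and $e=f-Pq$. The bits $q_n$ with $n<n_0:=N-n_2-L$ do not depend on $\alpha$.

Consider the local averages
\[
e_j=\langle e\,\psi(\cdot-t_j)\rangle=\frac1N\sum_n\big(f(t_n)-q_n\big)\psi(t_n-t_j),\qquad0\le j<N .
\]
They all lie between $\min e$ and $\max e$. The $N$ translates of $\psi$ sum to $N$, so
\begin{equation}\label{eq:parity}
\sum_je_j=N\langle e\rangle=N\alpha-\sum_nq_n\in N\alpha+N+2\Z .
\end{equation}
For $j\in S:=\{0,\dots,n_0-n_1\}$ and $n_0\le n<N$ we have $n_1\le n-j<N$. Hence
\[
\Big|e_j+\frac1N\sum_{n<n_0}q_n\psi(t_n-t_j)\Big|\le\eps+2\ell\qquad(j\in S).
\]
So the average $\bar e$ of the $e_j$ over $j\in S$ is within $\eps+2\ell$ of a number $\delta$ that does not depend on $\alpha$.

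A closed interval of length $2N\gamma\le2$ contains a point at distance at least $N\gamma$ from $2\Z$. By \eqref{eq:parity} we can thus choose $\alpha$ with $|\sum_je_j-N\delta|\ge N\gamma$. For this $\alpha$,
\[
N(\gamma-\eps-2\ell)\le\Big|\sum_j(e_j-\bar e)\Big|=\Big|\sum_{j\notin S}(e_j-\bar e)\Big|\le(N-|S|)\osc e .
\]
Finally, $N-|S|=n_1+n_2+L-1$.
\end{proof}

The proof needs only that samples of modulus at most $\eps$ are read as zero. So \eqref{eq:lower} also holds when the only perturbation is rounding to the nearest multiple of $2\eps$, with ties rounded towards zero.

\section{Modified $\Sigma\Delta$ schemes and optimal error}

All our quantizers follow one plan. They forecast the unread samples, add a correction that makes the input admissible, and feed the result to a modulator. We first show that for an admissible input the boundary terms can be removed within a bounded number of final steps.

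\begin{lemma}[Termination]\label{lem:term}
For $m\ge1$ and $\nu\in(0,1)$ there are $C$ and $D$ such that, for $N\ge D$, one can assign to each admissible $x\in[-\nu,\nu]^N$ a vector $q\in\{\pm1\}^N$ with
\[
\|P(x-q)\|_\infty\le CK(K/N)^m .
\]
For $n<N-D$, the bit $q_n$ depends only on $x_0,\dots,x_n$.
\end{lemma}

\begin{proof}
Let $U$ be the constant of Proposition~\ref{prop:sd} for amplitude $(1+\nu)/2$, and let $C_0=4^mU$.

\emph{Step 1: a block of switches.} For $b=2,3$, the Prouhet product $\prod_{0\le l<j}(z^{b^l}-1)$ has coefficients in $\{0,\pm1\}$. Its expansion at $z=1$ starts with $b^{j(j-1)/2}(z-1)^j$. These two leading coefficients are coprime. Hence a signed sum of disjoint translates of the two products is a $\{0,\pm1\}$ sequence with $\M_j=1$ and all lower moments zero. Call a translate $w$ of this sequence, or of its negative, a \emph{switch of order $j$}. If $q=w$ on the support of $w$, flipping these bits adds $2w$ to $x-q$. This changes $\M_j$ by $\pm2$ and changes no lower moment.

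Place disjoint switches at nonnegative indices as follows. First place enough of order $0$, of both signs, to cancel any even value of $\M_0$ of modulus at most $C_0$. Their possible effect on $\M_1$ is now bounded. Place enough of order $1$ to cancel this effect plus $C_0$, and continue up to order $m-1$. All switches lie in a block $[0,D_0)$, where $D_0\ge m$ depends only on $m$ and $\nu$. Let $q^0$ be a sign pattern on the block that agrees with every switch on its support. Starting from $q^0$, flips can cancel any moment vector in $2\Z^m\cap[-C_0,C_0]^m$.

\emph{Step 2: compensating for the block.} Shift the indices so that the last $D_0$ entries of $x$ occupy $[0,D_0)$. A shift multiplies generating functions by a power of $z$, so it preserves the conditions $\M=0$ and $\M\in2\Z^m$. Let $x'$ equal $x-q^0$ on the block and zero elsewhere. For large $D_1\ge D_0$ and every algebraic polynomial $p$ of degree less than $m$,
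\[
\Big|\sum_ix'_ip(i)\Big|\le2D_0\max_{[-D_1,D_1]}|p|\le\frac{C_mD_0}{D_1}\sum_{-D_1\le i<0}|p(i)| .
\]
The second step follows by rescaling, from the equivalence of norms in dimension $m$ and the convergence of Riemann sums. By Hahn--Banach there is $c$ supported in $[-D_1,0)$ with $\M(c)=\M(x')$ and $\|c\|_\infty\le C_mD_0/D_1$. Fix $D_1$ so that this is at most $(1-\nu)/2$, and put $D=D_0+D_1$.

\emph{Step 3: quantization.} On the negative indices, apply Proposition~\ref{prop:sd} to $x+c$. This gives the stated causality. On the block, start with $q=q^0$. Let $u$ be the state sequence, set to zero for $i\ge0$, and let $v$ be the part of $\Delta^mu$ on $0\le i<m$. Then, on all of $\Z$,
\[
x-q=\Delta^mu-v-c+x' .
\]
Thus $\M(x-q)=-\M(v)$. Its $j$-th entry has modulus at most $2^mU\sum_{i<m}\binom ij\le C_0$, and it is even by admissibility. Flip switches to obtain $\M(x-q)=0$.

Now $x-q-\Delta^mu$ is bounded, is supported in $[-D_1,D_0)$, and has zero moments. It is therefore the $m$-th difference of a bounded sequence supported there. In the original indices, $x-q=\Delta^m\tilde u$ on $\Z$, where $\tilde u$ is supported in $[0,N)$ and bounded in terms of $m$ and $\nu$. Summation by parts has no boundary terms and gives
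\[
\|P(x-q)\|_\infty\le\|\tilde u\|_\infty(2\pi/N)^m\|(\varphi^K)^{(m)}\|_\infty\le CK(K/N)^m .\qedhere
\]
\end{proof}

The constant update of \cite{GKK} cannot be applied to samples whose bits are already emitted. The next lemma moves any update to the remaining samples.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $n_0=\theta N$ be an integer, where $\theta$ stays bounded away from $1$ and $K\theta=O(\log N)$. For every $r\in\R^N$ there is $c\in\R^N$, vanishing for $n<n_0$, with
\[
Pc=Pr,\qquad\M(c)=\M(r),\qquad\|c\|_\infty\le N^{o(1)}e^{KG(\theta)}\|r\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $h=\lfloor N/(K\log N)\rfloor$, and let $\Delta_h$ be multiplication by $1-z^h$. Let $w$ be the power series $r(z)/(1-z^h)^m$ truncated to degrees below $n_0$. Then $r-\Delta_h^mw$ is supported in $[n_0,N)$. Since $n_0/h=O(\log^2N)$,
\[
\|w\|_\infty\le(1+n_0/h)^m\|r\|_\infty\le N^{o(1)}\|r\|_\infty .
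\]
Apply Lemma~\ref{lem:remez} to the arc $I=[N-mh,N)\cup[0,n_0)$. As $Kh/N\to0$, we have $KG(|I|/N)=KG(\theta)+o(1)$. Therefore
\[
\Big|\sum_nw_np(t_n)\Big|\le N^{o(1)}e^{KG(\theta)}\|r\|_\infty\sum_{n\notin I}|p(t_n)|\qquad(p\in\B).
\]
Hahn--Banach gives $w'$ supported in $[n_0,N-mh)$ such that $\|w'\|_\infty\le N^{o(1)}e^{KG(\theta)}\|r\|_\infty$ and $\sum_n(w_n-w'_n)p(t_n)=0$ for all $p\in\B$.

Put $c=r-\Delta_h^m(w-w')$. It has the required support and size. We have $Pc=Pr$ because $\B$ is translation invariant, and $\M(c)=\M(r)$ because $(1-z)^m$ divides $(1-z^h)^m$.
\end{proof}

\begin{proposition}[Late constant updates]\label{prop:late}
Let $n_0=\theta N$ be as in Lemma~\ref{lem:transfer}. For every $x\in\R^N$ there are $c,c'\in\R^N$, vanishing for $n<n_0$, such that $Pc$ and $Pc'$ are constant functions and
\begin{enumerate}
\item[(i)] $x+c$ is admissible, and $\|c\|_\infty\le N^{-1+o(1)}e^{KG(\theta)}$;
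\item[(ii)] $\M(x+c')=0$, and $\|c'\|_\infty\le N^{o(1)}K^me^{KG(\theta)}\|x\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define
\[
w(t)=\prod_{l=1}^m\big|1-e^{i(K+1)(t+t_l)}\big|^2,\qquad\tau_n=\frac{w(t_n)}{N\langle w\rangle}\quad(0\le n<N).
\]
We have $0\le w\le4^m$, and $\langle w\rangle\ge1$ by Parseval's identity. The frequencies of $w$ are multiples of $K+1$ of modulus at most $m(K+1)<N-K$. Hence $\tau$ has sum $1$ and $P\tau\equiv1/N$. Also, $\tau$ vanishes at the last $m$ indices, so $\Delta^j\tau$ equals the cyclic difference for $j<m$. It follows that $P\Delta^j\tau=0$ for $1\le j<m$ and, by Bernstein's inequality,
\begin{equation}\label{eq:comb}
\|\Delta^j\tau\|_\infty\le CK^jN^{-j-1}\qquad(0\le j<m).
\end{equation}
For (i), choose $r=\sum_j\beta_j\Delta^j\tau$ by \eqref{eq:round}. Then $Pr$ is constant and $\|r\|_\infty=O(1/N)$. Apply Lemma~\ref{lem:transfer}.

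For (ii), let $\sum_{j<m}\beta_j(1-z)^j$ be the Taylor polynomial of $-x(z)/\tau(z)$ at $z=1$. Then $r=\sum_j\beta_j\Delta^j\tau$ satisfies $\M(x+r)=0$. For $|z-1|\le1/(2N)$ and $0\le n<N$ we have $|z^n-1|\le\sqrt e-1<2/3$. So $|\tau(z)|\ge1/3$ and $|x(z)|\le2N\|x\|_\infty$ on this disc. Cauchy's estimate gives $|\beta_j|\le CN^{j+1}\|x\|_\infty$, and \eqref{eq:comb} gives $\|r\|_\infty\le CK^m\|x\|_\infty$. Apply Lemma~\ref{lem:transfer} again.
\end{proof}

When these corrections are too large, we spread the defect over the remaining samples only.

\begin{lemma}\label{lem:flat}
Let $V\le N$ be an integer with $KV/N\to\infty$. For every $x\in\R^N$ there is $c\in\R^N$, vanishing for $n<N-V$, such that $x+c$ is admissible, $\|c\|_\infty=O(1/V)$, and $\osc Pc\le(1+o(1))/V$.
\end{lemma}

\begin{proof}
Let $d=\lceil\sqrt{VN/K}\,\rceil$ and $V'=V-m-d$. Then $N/K=o(d)$ and $V'\sim V$. Let $\tau$ be the convolution of the uniform probability vectors of lengths $V'$ and $d$, placed in $[N-V,N-m)$. Choose $c=\sum_j\beta_j\Delta^j\tau$ by \eqref{eq:round}. Since $0\le\tau_n\le1/V'$ and $\|\Delta\tau\|_\infty\le1/(V'd)$, we have $c_n=\beta_0\tau_n+o(1/V)$.

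For $0<|k|\le N/2$, summing two geometric series gives $|\sum_nc_ne^{-ikt_n}|\le2^mN^2/(4k^2V'd)$. Summing over $|k|>K$ in the Fourier inversion formula yields
\[
|c_n-Pc(t_n)|\le\frac{2^mN}{2KV'd}=o(1/V).
\]
Thus the values $Pc(t_n)$ are $O(1/V)$ and lie in an interval of length $(1+o(1))/V$. By Bernstein's inequality, $Pc(t)$ differs from its value at the nearest grid point by at most $(\pi K/N)\|Pc\|_\infty$. This gives $\|Pc\|_\infty=O(1/V)$, and then the claim.
\end{proof}

It remains to describe the forecast. After reading $y_0,\dots,y_{n_0-1}$, choose any $f^*\in\B$ with $\|f^*\|_\infty\le\mu$ that fits these data within $\eps$. The true signal shows that one exists. The \emph{forecast from $n_0$ samples} is the vector $y^*$ with $y^*_n=y_n$ for $n<n_0$ and $y^*_n=f^*(t_n)$ otherwise. If the arc $[n_0,N)$ satisfies the hypotheses of Lemma~\ref{lem:remez}, that lemma applied to $f-f^*$ gives
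\begin{equation}\label{eq:forecast}
\max_n|f(t_n)-y^*_n|\le N^{o(1)}\eps\,e^{KG(1-n_0/N)} .
\end{equation}

Fix $A>0$ and choose $m$ with $\eta m\ge A+1$. Suppose that $x=y^*+c$ is admissible and that $\eps$ and $\|c\|_\infty$ tend to zero. Apply Lemma~\ref{lem:term} with $\nu=(1+\mu)/2$. From $f-Pq=(f-Py^*)-Pc+P(x-q)$ and \eqref{eq:P} we obtain
\begin{equation}\label{eq:master}
\osc(f-Pq)\le C\log N\max_n|f(t_n)-y_n^*|+\osc Pc+O(N^{-A}).
\end{equation}
This procedure respects the look-ahead if each $x_n$ is known when $q_n$ is due and all of $x$ is known when $q_{N-D}$ is due. Both conditions hold in every construction below.

\subsection{Exact samples}

\begin{theorem}[Threshold for exact samples]\label{thm:exact}
Let $K\le N^{1-\eta}$ and $K_*=\sqrt{N\log N/(2\pi)}$.
\begin{enumerate}
\item[(a)] If $\limsup K/K_*<1$, then $E_0(0)=O(N^{-A})$ for every $A>0$.
\item[(b)] If $\liminf K/K_*>1$, then $E_0(0)=(1+o(1))/N$.
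\end{enumerate}
\end{theorem}

\begin{proof}
A nonzero element of $\B$ has at most $2K$ zeros. So the forecast $y^*$ from $n_0=2K+1$ samples is exact.

(a) For some fixed $\sigma>0$,
\[
KG(n_0/N)=(1+o(1))\pi K(2K+1)/N\le(1-\sigma)\log N .
\]
Proposition~\ref{prop:late}(i), applied to $y^*$, gives $c$ with $Pc$ constant and $\|c\|_\infty\le N^{-\sigma+o(1)}$. Now use \eqref{eq:master}.

(b) For the upper bound, apply Lemma~\ref{lem:flat} to $y^*$ with $V=N-n_0$, and use \eqref{eq:master} with $A=2$.

For the lower bound, use Proposition~\ref{prop:lower} with $n_1=2K$, $n_2=N-2K$ and $\gamma=1/N$. The function $\prod_{0\le n<2K}\sin((t-t_n)/2)$ lies in $\B$, vanishes at the first $2K$ grid points, and is positive at the others. Normalize it to get $\phi$. Take $\psi$ from Lemma~\ref{lem:bump} with $I=[0,2K)$ and $J=\lfloor K/\log N\rfloor$. We may then take
\[
\ell=8\log N\,\exp\Big(-\Big(1-\frac1{\log N}\Big)\frac{2\pi K^2}N\Big)=o(1/N),
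\]
and \eqref{eq:lower} gives the claim.
\end{proof}

\subsection{Finite precision with look-ahead}

In the remaining uses of Proposition~\ref{prop:lower}, we take $\psi$ and $\phi$ from Lemma~\ref{lem:bump} with $J=0$, for the arcs $[0,n_1)$ and $[N-n_2,N)$. The hypotheses on $\psi$ and $\phi$ then hold if
\begin{equation}\label{eq:params}
\ell=4(K+1)e^{-KG(n_1/N)},\qquad4(K+1)e^{-KG(n_2/N)}\gamma\le\eps .
\end{equation}

\begin{theorem}[Optimal error with look-ahead]\label{thm:look}
Let $\eps=N^{-s}$ with $s>1$, let $K\le N^{1-\eta}$, and put $W=N\log N/(\pi K)$. There is $\sigma>0$, depending only on $s$, such that for $0\le L\le N-(s+3)W$,
\[
\frac{1-o(1)}{L+(s+3)W}\le E_L(\eps)\le\frac{1+o(1)}{L+\sigma W}.
\]
In particular, $E_L(\eps)\sim1/L$ if also $L/W\to\infty$.
\end{theorem}

\begin{proof}
Take $n_1=\lceil2W\rceil$, $n_2=\lceil sW\rceil$ and $\gamma=1/N$. Since $G(\theta)\ge\pi\theta$ and $K=o(N)$, condition \eqref{eq:params} holds with $\ell\le4(K+1)N^{-2}=o(1/N)$. The lower bound follows from \eqref{eq:lower}.

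For the upper bound, fix $0<\sigma\le\min(1,(s-1)/4)$ and let $n'=\lfloor\sigma W\rfloor$. We use only the consequences
\begin{equation}\label{eq:room}
n'\le N/2,\qquad V:=L+n'\le N
\end{equation}
of the hypothesis on $L$. The forecast $y^*$ from $N-n'$ samples is available when $q_{N-V}$ is due. We have $KG(n'/N)\le2\sigma\log N$. By \eqref{eq:forecast}, the forecast error is at most $N^{-(s+1)/2+o(1)}$, so the first term of \eqref{eq:master} is $o(1/N)$. Also $KV/N\to\infty$. Apply Lemma~\ref{lem:flat} to $y^*$, and use \eqref{eq:master} with $A=2$.
\end{proof}

\subsection{Finite precision in one pass}

Let $\kappa_s$ be the unique positive solution of
\[
\sinh\frac1{2\kappa_s}\,\sinh\frac{s-1}{2\kappa_s}=1 .
\]
For example, $\kappa_2=1/(2\log(1+\sqrt2))\approx0.567$.

\begin{theorem}[Threshold and optimal exponent]\label{thm:main}
Let $\eps=N^{-s}$ with $s>1$, and let $K\le N^{1-\eta}$.
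\begin{enumerate}
\item[(a)] If $K/\log N\to\kappa<\kappa_s$, then $E_0(\eps)=N^{-\rho+o(1)}$. Here $\rho=s$ if $\kappa=0$, and otherwise
\[
\rho=\frac s2+\kappa\arcosh\Big(\cosh\frac s{2\kappa}-2\Big)\in(1,s).
\]
\item[(b)] If $\liminf K/\log N>\kappa_s$, then for large $N$ the error $E_0(\eps)$ lies between two positive constant multiples of $K/(N\log N)$. The constants depend only on $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\kappa>0$ and $0<\theta<1$, define the increasing functions
\[
a(\theta)=\kappa G(\theta),\qquad b(\theta)=s-\kappa G(1-\theta)<s .
\]
They have the following meaning when $K\sim\kappa\log N$. After $\theta N$ steps, the offset can still be changed by about $N^{-a(\theta)}$, and the signal is known to within about $N^{-b(\theta)}$. Put
\[
H(\xi)=\sinh\frac\xi{2\kappa}\sinh\frac{s-\xi}{2\kappa}=\frac12\Big(\cosh\frac s{2\kappa}-\cosh\frac{2\xi-s}{2\kappa}\Big).
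\]
By \eqref{eq:dual} and the monotonicity of $\sinh$,
\begin{equation}\label{eq:sign}
b(\theta)-a(\theta)\ \text{ has the same sign as }\ H(a(\theta))-1 .
\end{equation}
The function $H$ is strictly concave and $H(s)=0$. We have $H(1)>1$ for $\kappa<\kappa_s$ and $H(1)<1$ for $\kappa>\kappa_s$. In the first case $\rho$ is the larger root of $H=1$, so $1<\rho<s$, $H>1$ on $[1,\rho)$, and $H<1$ on $(\rho,\infty)$. We then define $\theta^*$ by $a(\theta^*)=\rho$. By \eqref{eq:sign}, $b(\theta^*)=\rho$ too.

\emph{Lower bound in (a).} If $\kappa=0$, the signals $\pm\eps\cos t$ share the data $y=0$, so $E_0(\eps)\ge2\eps$. If $\kappa>0$, fix $\theta\in(\theta^*,1)$, so that $a(\theta)>b(\theta)>1$. Take $n_1=\lfloor\theta N\rfloor$ and $n_2=N-n_1$, and choose $\gamma$ to give equality in \eqref{eq:params}. Then
\[
\gamma=N^{-b(\theta)+o(1)}\le1/N,\qquad\ell=N^{-a(\theta)+o(1)} .
\]
Both $\eps$ and $\ell$ are $o(\gamma)$, so \eqref{eq:lower} gives $E_0(\eps)\ge N^{-b(\theta)+o(1)}$. Let $\theta$ decrease to $\theta^*$.

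\emph{Upper bound in (a).} We update early and then revise the update as the forecast improves. Let $\kappa>0$ and fix $\sigma>0$. By \eqref{eq:sign}, $b>1$ at the point where $a=1$. Choose $\theta_1$ slightly to the left of that point, so that $a(\theta_1)<1<b(\theta_1)$. Then $b>a$ on $[\theta_1,\theta^*)$. By compactness there are $\theta_1<\dots<\theta_k<\theta^*$ with
\begin{equation}\label{eq:chain}
a(\theta_1)<1,\qquad a(\theta_{i+1})<b(\theta_i)\quad(1\le i<k),\qquad b(\theta_k)>\rho-\sigma .
\end{equation}
If $\kappa=0$, put $a=0$ and $b=s$. Then \eqref{eq:chain} holds with $k=1$ and $\theta_1=1/2$.

Let $N_i=\lfloor\theta_iN\rfloor$, and let $y^i$ be the forecast from $N_i$ samples. By \eqref{eq:forecast}, it is within $N^{-b(\theta_i)+o(1)}$ of the true samples. At time $N_1$, Proposition~\ref{prop:late}(i) gives $c^1$, vanishing for $n<N_1$, such that
\[
y^1+c^1\text{ is admissible},\qquad\|c^1\|_\infty\le N^{a(\theta_1)-1+o(1)}\to0 .
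\]
At time $N_{i+1}$, apply Proposition~\ref{prop:late}(ii) to $y^{i+1}-y^i$. Since $K^m=N^{o(1)}$, we get $c^{i+1}$, vanishing for $n<N_{i+1}$, such that
\[
\M(y^{i+1}-y^i+c^{i+1})=0,\qquad\|c^{i+1}\|_\infty\le N^{a(\theta_{i+1})-b(\theta_i)+o(1)}\to0 .
\]
Let $c=c^1+\dots+c^k$ and $x=y^k+c$. The moment identities telescope to $\M(x)=\M(y^1+c^1)$, so $x$ is admissible. For $n<N_k$, the entry $x_n=y_n+\sum_{i:N_i\le n}c^i_n$ is known at time $n$, and all of $x$ is known at time $N_k$. The function $Pc$ is constant. So \eqref{eq:master} with $A=s$ gives $E_0(\eps)\le N^{-\rho+\sigma+o(1)}$, and $\sigma$ is arbitrary.

\emph{Proof of (b).} Here $W\le N/(\pi\kappa_s)$ for large $N$. So \eqref{eq:room} holds with $L=0$ once $\sigma$ is small in terms of $s$. The proof of Theorem~\ref{thm:look} then gives $E_0(\eps)=O(1/W)$, which is the upper bound. If $(s+3)W\le N$, that theorem also gives the lower bound.

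Otherwise $K<(s+3)\pi^{-1}\log N$, and it suffices to show $E_0(\eps)\ge(1-o(1))/N$. Fix $\kappa>\kappa_s$ with $K\ge\kappa\log N$ for large $N$. By \eqref{eq:sign}, $b<1$ at the point where $a=1$. Hence there is $\theta$ with $b(\theta)<1<a(\theta)$. Take $n_1=\lfloor\theta N\rfloor$, $n_2=N-n_1$ and $\gamma=1/N$. In \eqref{eq:params} we have
\[
\ell\le N^{-a(\theta)+o(1)}=o(1/N),\qquad
4(K+1)e^{-KG(n_2/N)}\gamma\le\eps N^{b(\theta)-1+o(1)}\le\eps .
\]
Now \eqref{eq:lower} completes the proof.
\end{proof}

At $\kappa=\kappa_s$ the roots of $H=1$ are $1$ and $s-1$. Hence $\rho\to\max(1,s-1)$ as $\kappa$ increases to $\kappa_s$. For $s>2$ the optimal exponent therefore jumps from $s-1$ to $1$ at the threshold. By \eqref{eq:known}, the two-pass scheme of \cite{GKK} has error at most $N^{-2+o(1)}$ on both sides of it, as long as $K=O(\log N)$.

\subsection{Outlook: closed surfaces}

The lower bounds carry over to sweeps of the two-dimensional torus. Suppose that the $n$-th sample is taken at $(t_n,t'_n)$ with arbitrary $t'_n$, as on a rank-one lattice whose generating vector has first entry $1$. Suppose also that the kernel is $\varphi^K(t)\varphi^K(t')$. For a signal that depends only on $t$, averaging the error over $t'$ gives $f-Pq$, and averaging cannot increase the oscillation. So every quantizer with look-ahead $L$ has worst-case error at least $E_L(\eps)$. We do not prove matching upper bounds on the torus.

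\section{A numerical example}

Proposition~\ref{prop:lower} is not asymptotic. Consider $K=15$ and $N=9002$, the values in the experiments of \cite{GKK}, and any $\mu\ge0.01$. Take $L=0$, $n_1=3001$, $n_2=6001$ and $\gamma=1/N$. From $G(1/3)=\log3$ we get $2N\ell\le128N\cdot3^{-15}<0.081$. From $G(2/3)=2\log(2+\sqrt3)$ and $G'\le2\pi$ on $[0,2/3]$ we get $15\,G(n_2/N)>39.5$. So \eqref{eq:params} holds for $\eps=10^{-19}$, and
\[
E_0(10^{-19})\ge0.91/N>10^{-4}.
\]
At these parameters, every one-pass quantizer has an error with oscillation above $10^{-4}$ on some signal, even when its samples are accurate to $10^{-19}$.

\section{Conclusions and future work}

For amplitudes at most $\mu<1$ and $K\le N^{1-\eta}$, one pass can reach error $o(1/N)$ modulo constants below a sharp bandwidth threshold, and cannot above it. The threshold is $\kappa_s\log N$ for samples of accuracy $N^{-s}$, $s>1$, and $\sqrt{N\log N/(2\pi)}$ for exact samples. Above these bandwidths, no causal rule can replace the first pass of \cite{GKK}.

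We have not determined the behavior at the thresholds themselves, or the constant in Theorem~\ref{thm:main}(b). Our quantizers serve to match the lower bounds, and we have not optimized their constants or computational cost. It would also be useful to find the optimal error for layer-by-layer sweeps of closed surfaces, as in 3D printing.

\end{document}
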